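# Receding Horizon Control of Discounted Markov Games: A Short Proof of the Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang and Marcus bounded the error of approximate receding horizon control in finite two-person zero-sum Markov games with discount factor $\gamma\in(0,1)$, costs bounded by $C_{\max}$, and terminal cost bounded by $C_{\max}/(1-\gamma)$. We prove their bound, with the same hypotheses and constants, in a few lines using only contraction and the triangle inequality. The idea is to compare the cost of the policies with the exact value of the next finite horizon subgame. Under their monotonicity condition on the terminal cost, the same calculation gives their bound against a worst-case opponent. We also show by example that the main bound is attained for all sufficiently long horizons whenever the approximation error is less than $C_{\max}/(2\gamma)$.

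**Keywords:** Markov game, receding horizon control, discounted cost, contraction mapping, error bound

## 1 Introduction

In a zero-sum Markov game, a minimizer and a maximizer jointly control a Markov chain, and the first pays the second at each step. When the infinite horizon game is too large to solve, the players can estimate the value of an $n$-horizon subgame and choose each action by looking one step ahead to that estimate. Hernández-Lerma and Lasserre [6] analyzed the exact version of this receding horizon control for Markov decision processes (MDPs). Chang and Marcus [3] treated games and inexact estimates, and Della Vecchia *et al.* [4] later considered semi-Markov games.

The main result of [3], Theorem 3.6 there, concerns finite discounted games with costs bounded by $C_{\max}$ and terminal cost bounded by $C_{\max}/(1-\gamma)$. If both players use the same estimate, accurate to within $\epsilon$, then the cost of their play differs from the equilibrium value by at most

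$$\frac{\gamma^{n+1}(2-\gamma)}{(1-\gamma)^2}\cdot 2C_{\max}+\frac{2\gamma\epsilon}{1-\gamma}.$$

The proof in [3] bounds the Bellman residual of the estimate, propagates this bound along the controlled chain, and passes to a limit, once for each sign of the error. The authors note that the case $\epsilon=0$ also follows from Lemma 4.3.5 of Filar and Vrieze [5].

Short proofs are known for several neighboring bounds. Singh and Yee [13] bound the loss of a greedy policy by the distance of the estimate from the optimal value (see also [1]). Williams and Baird [14] use the residual instead, and Lagoudakis and Parr [7] carry this over to games. Scherrer [10] and Scherrer and Lesner [11] give bounds for approximate value iteration in MDPs. In the present setting, direct use of these estimates gives the factor $2$ in place of $2-\gamma$, so it does not recover the theorem.

We obtain the full theorem from one inequality for the distance between the cost of the policies and the *exact* $(n+1)$-horizon value. The tools are classical. Comparing a policy's cost with a value iterate, and absorbing a contracted copy of the unknown distance, is the device behind the stopping rule for value iteration ([8, Theorem 6.3.1], [9, Proposition 8.2.3]). The exact iterate is also the point of comparison in the monotonicity argument for [3, Theorem 3.2]. Our contribution is to apply this comparison when the policies are computed from an inexact estimate, which removes the residual from the proof at no cost in the constants. The average cost and rollout results of [3] are not considered here.

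Section 2 sets up the model. Section 3 contains the proof and its worst-case variant. Section 4 gives a game in which the main bound is attained, and Section 5 compares the proof with the alternatives.

## 2 Markov Game

Let $X$ be a finite state space. At $x\in X$, each player has finitely many actions, and $G(x)$ and $F(x)$ denote the sets of randomized actions of the minimizer and the maximizer. A pair $(g,f)\in G(x)\times F(x)$ determines transition probabilities $P_{xy}(g,f)$ and an expected cost $C_x(g,f)$, with $|C_x(g,f)|\le C_{\max}$. Fix $\gamma\in(0,1)$ and put

$$R=\frac{C_{\max}}{1-\gamma}.$$

Let $\Pi$ and $\Phi$ be the players' sets of stationary policies. The cost of $(\pi,\phi)\in\Pi\times\Phi$ is

$$V_\infty(\pi,\phi)(x)=E\Big\{\sum_{t=0}^\infty\gamma^tC_{x_t}(\pi(x_t),\phi(x_t))\,\Big|\,x_0=x\Big\},$$

which is at most $R$ in absolute value.

### 2.1 Preliminaries

Write $B(X)$ for the real functions on $X$, with norm $\|v\|=\max_x|v(x)|$. For $v\in B(X)$, set

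$$Q_v(x,g,f)=C_x(g,f)+\gamma\sum_{y\in X}P_{xy}(g,f)v(y),$$

and define

$$\begin{aligned}
T(v)(x)&=\inf_{g\in G(x)}\sup_{f\in F(x)}Q_v(x,g,f),\\
T_\pi(v)(x)&=\sup_{f\in F(x)}Q_v(x,\pi(x),f),\\
T_{\pi,\phi}(v)(x)&=Q_v(x,\pi(x),\phi(x)).
\end{aligned}$$

If $u\le v+c$ for a real constant $c$, then $Q_u\le Q_v+\gamma c$, and infima and suprema preserve this inequality. So for $S=T$ or $S=T_{\pi,\phi}$,

$$\max\,(S(u)-S(v))\le\gamma\max\,(u-v),\qquad\text{and hence}\qquad\|S(u)-S(v)\|\le\gamma\|u-v\|.\tag{1}$$

Conditioning on the first transition shows that $V_\infty(\pi,\phi)$ is a fixed point of $T_{\pi,\phi}$.

The only result we quote is Shapley's theorem [12] (see also [5]), which defines the equilibrium value. It provides $\pi^*\in\Pi$ and $\phi^*\in\Phi$ such that $V_\infty^*:=V_\infty(\pi^*,\phi^*)$ satisfies $T(V_\infty^*)=V_\infty^*$ and

$$V_\infty(\pi^*,\phi)\le V_\infty^*\le V_\infty(\pi,\phi^*)\quad\text{for all }\pi\in\Pi,\ \phi\in\Phi.$$

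As in [3], we fix a terminal cost $V_0^*$ with $\|V_0^*\|\le R$. The values of the finite horizon subgames are given by $V_{n+1}^*=T(V_n^*)$ for $n\ge0$.

## 3 Approximate Receding Horizon Control

### 3.1 Both players use the estimate

**Theorem 3.1** ([3, Theorem 3.6]) *Assume $\|V_0^*\|\le R$. Let $n\ge0$, and let $V\in B(X)$ satisfy $\|V-V_n^*\|\le\epsilon$. If $\pi\in\Pi$ and $\phi\in\Phi$ satisfy $T_{\pi,\phi}(V)=T(V)$, then*

$$\|V_\infty(\pi,\phi)-V_\infty^*\|\le\frac{\gamma^{n+1}(2-\gamma)}{(1-\gamma)^2}\cdot2C_{\max}+\frac{2\gamma\epsilon}{1-\gamma}.$$

**Proof:** Put $U=V_\infty(\pi,\phi)$ and $D=2R\gamma^n$. The functions $V_0^*$, $V_1^*$ and $V_\infty^*$ have norm at most $R$, since $\|V_1^*\|\le C_{\max}+\gamma R=R$. Applying $T$ to them $n$ or $n+1$ times gives

$$\|V_{n+1}^*-V_n^*\|\le D,\qquad\|V_{n+1}^*-V_\infty^*\|\le\gamma D.\tag{2}$$

Since $U=T_{\pi,\phi}(U)$, $V_{n+1}^*=T(V_n^*)$, and the two operators agree at $V$,

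$$\begin{aligned}
\|U-V_{n+1}^*\|&\le\|T_{\pi,\phi}(U)-T_{\pi,\phi}(V)\|+\|T(V)-T(V_n^*)\|\\
&\le\gamma\big(\|U-V_{n+1}^*\|+D+\epsilon\big)+\gamma\epsilon,
\end{aligned}\tag{3}$$

where we used (1) and the triangle inequality along $U,V_{n+1}^*,V_n^*,V$. Thus $\|U-V_{n+1}^*\|\le\gamma(D+2\epsilon)/(1-\gamma)$. Adding $\gamma D$ from (2) gives

$$\|U-V_\infty^*\|\le\frac{\gamma(2-\gamma)D+2\gamma\epsilon}{1-\gamma},$$

which is the stated bound. ∎

As in [3], the policies need only satisfy $T_{\pi,\phi}(V)=T(V)$. They need not form a saddle point of $Q_V$. Taking $\epsilon=0$ and $n=H-1$ gives the bound for exact receding $H$-horizon control, [3, Theorem 3.1].

### 3.2 The maximizer plays the worst case

Replacing the norm by the maximum in (3) gives the companion result [3, Theorem 3.7]. The upper bound holds against every stationary opponent.

**Theorem 3.2** *Assume $\|V_0^*\|\le R$ and $T(V_0^*)\le V_0^*$. Let $n\ge0$ and $\|V-V_n^*\|\le\epsilon$, and let $\pi\in\Pi$ satisfy $T_\pi(V)=T(V)$. Then for all $\phi\in\Phi$ and $x\in X$,*

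$$V_\infty(\pi,\phi)(x)-V_\infty^*(x)\le\frac{\gamma^{n+1}}{1-\gamma}\cdot2C_{\max}+\frac{2\gamma\epsilon}{1-\gamma}.$$

*For $\phi=\phi^*$, the left side is nonnegative.*

**Proof:** Put $U=V_\infty(\pi,\phi)$. By (1), $\max(V_{n+1}^*-V_n^*)\le\gamma^n\max(V_1^*-V_0^*)\le0$. Also $T_{\pi,\phi}(V)\le T_\pi(V)=T(V)$. Since the maximum is subadditive,

$$\begin{aligned}
\max(U-V_{n+1}^*)&\le\max\big(T_{\pi,\phi}(U)-T_{\pi,\phi}(V)\big)+\max\big(T(V)-T(V_n^*)\big)\\
&\le\gamma\big(\max(U-V_{n+1}^*)+0+\epsilon\big)+\gamma\epsilon.
\end{aligned}$$

Hence $U-V_{n+1}^*\le2\gamma\epsilon/(1-\gamma)$, and adding the second estimate in (2) gives the bound. The last assertion is the equilibrium property of $\phi^*$. ∎

## 4 An Example Attaining the Bound

We now show that the factor $2-\gamma$ in Theorem 3.1 cannot be reduced. This section is not needed for the proofs above. The construction adapts the chains with a costly self-loop used in [2, Example 6.4], [10] and [11]. We add an absorbing state and choose the terminal cost so that both estimates in (2) are equalities.

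**Proposition 4.1** *Let $\gamma\in(0,1)$, $C_{\max}>0$, $n\ge1$ and $\epsilon\ge0$ satisfy*

$$c:=(1+\gamma)\gamma^nR+2\gamma\epsilon\le C_{\max}.$$

*Then there are a game with $n+2$ states and choices of $V_0^*,V,\pi,\phi$ that satisfy the hypotheses of Theorem 3.1 and give equality in its conclusion.*

**Proof:** Take $X=\{z,0,1,\dots,n\}$ and give the maximizer a single action at each state. The minimizer can always *advance*, with the following deterministic effects:

- from $j\in\{1,\dots,n\}$ to $j-1$, at cost $0$;
- from $0$ to $z$, at cost $C_{\max}$;
- from $z$ to $z$, at cost $-C_{\max}$.

At state $n$ only, the minimizer may instead *wait*, remaining at $n$ at cost $c$. Set $V_0^*(0)=-R$ and $V_0^*(x)=R$ for $x\ne0$.

Then $V_1^*(0)=C_{\max}+\gamma R=R$. Play from state $n-1$ is forced, so

$$V_{n-1}^*(n-1)=-\gamma^{n-1}R,\qquad V_n^*(n-1)=\gamma^{n-1}R.$$

State $0$ cannot be reached from $n$ in $n-1$ steps, so $V_{n-1}^*(n)\ge0$. Therefore

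$$V_n^*(n)=\min\{\gamma V_{n-1}^*(n-1),\ c+\gamma V_{n-1}^*(n)\}=-\gamma^nR.$$

Let $V$ agree with $V_n^*$ except that

$$V(n-1)=\gamma^{n-1}R+\epsilon,\qquad V(n)=-\gamma^nR-\epsilon.$$

The two actions at $n$ now tie, because $\gamma V(n-1)=\gamma^nR+\gamma\epsilon=c+\gamma V(n)$. Hence the policy $\pi$ that waits at $n$ satisfies $T_{\pi,\phi}(V)=T(V)$, and its cost from $n$ is $c/(1-\gamma)$.

Always advancing from $n$ costs $\gamma^n(C_{\max}-\gamma R)=\gamma^n(1-2\gamma)R$, which is an upper bound on $V_\infty^*(n)$. Thus

$$V_\infty(\pi,\phi)(n)-V_\infty^*(n)\ge\frac{c}{1-\gamma}-\gamma^n(1-2\gamma)R=\frac{2\gamma^{n+1}(2-\gamma)R+2\gamma\epsilon}{1-\gamma}.$$

The right side is the bound of Theorem 3.1, so equality holds. ∎

If $2\gamma\epsilon<C_{\max}$, the condition on $c$ holds for all sufficiently large $n$. The example uses the freedom to choose the terminal cost, and it does not exclude better bounds for particular terminal costs.

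## 5 Comparison with Other Proofs

Keep the notation $U$ and $D$ from the proof of Theorem 3.1. The two standard short arguments ([13, 1] and [14, 7]) give, respectively,

$$\|U-V_\infty^*\|\le\frac{2\gamma}{1-\gamma}\|V-V_\infty^*\|,\qquad\|U-V_\infty^*\|\le\frac{2\gamma}{1-\gamma}\|T(V)-V\|.$$

In the game of Section 4 with $\epsilon=0$, both norms on the right equal $D$: evaluate the first at $z$ and the second at $n$. Each inequality then gives $2\gamma D/(1-\gamma)$, whereas the theorem gives $(2-\gamma)\gamma D/(1-\gamma)$. So neither implies the theorem by substitution.

One can also shorten the proof in [3] by replacing its expansion along trajectories with the contraction estimate of [7, Lemma 3.1]. This keeps the constants. However, it still requires (2) followed by three separate estimates involving $V$, namely those for $\|V_\infty^*-T(V)\|$, $\|T(V)-V\|$ and $\|U-T(V)\|$, whose $\epsilon$-terms must then be recombined.

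Comparing with $V_{n+1}^*$ instead of $T(V)$ replaces these three estimates by the single inequality (3). The resulting proof uses no residual of $V$, no auxiliary lemma beyond contraction, no limit, and no separate treatment of the two signs. We know of no simpler proof of the full statement.
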